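\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, natbib, url, booktabs, enumitem}
\setlist{nolistsep}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Bayesian design criteria that depend only on the Fisher information:
a classification for normal and binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Design criteria built from the Fisher information are cheap to compute, but are usually regarded as approximations to an expected utility.
The expected trace is an exception, as it is exactly the expected gain under the Hyv\"arinen score.
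We find all such exceptions when the parameter space is a compact box and one decision problem is used for every smooth regression function.
With normal errors they are the integrals, over the parameter, of the expectation of a convex function of the score.
Every criterion of this form occurs if rewards may be generalised functions, and smooth ones come from explicit proper scoring rules.
With binary responses only weighted traces remain.
It follows that, with two or more parameters, no decision problem ranks normal nonlinear regression models by any pseudo-Bayesian version of $D$-, $A$- or $E$-optimality.
In this sense the critic introduced by Prangle, Harbisher and Gillespie cannot be removed.
The normal linear model with a normal prior behaves very differently.
There every smooth criterion with a positive definite gradient is a Bayes risk, although $E$-optimality is not when best actions are required to exist.
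\end{abstract}

\section{Introduction}

A Bayesian experimenter values a design by the quality of the decision that its data will support.
Computing this value normally involves a posterior distribution for each possible dataset.
For nonlinear models it is therefore common to optimise a summary of the Fisher information instead, such as the prior mean of its log determinant \citep{CV95, ADT07}.
These summaries are justified by large sample approximations, and are called pseudo-Bayesian to separate them from true expected utilities \citep{Ryan16}.

The separation is not clean.
\citet{Walker16} noticed that the expected trace of the Fisher information equals an expected distance from prior to posterior, at every sample size.
\citet{PHG23} derived it from the decision problem of \citet{Bernardo79}, with the score of \citet{Hyvarinen05} replacing the logarithmic score, and named it Fisher information gain (FIG).
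Unfortunately FIG depends on the parameterisation, and its optimal designs often fail to identify the parameters \citep{Overstall22}.
To repair this, Prangle et al.\ added a second player, a critic who chooses the parameterisation.
Their game produces the determinant of the expected Fisher information.

This leaves a basic question.
Are other pseudo-Bayesian criteria also exact expected utilities?
A better scoring rule might deliver a form of $D$-optimality with no critic and no posterior calculations.
There are many scoring rules, and most depend on the whole of the reported density, so the question cannot be settled by trying examples.

We settle it for normal and binary nonlinear regression on a compact parameter box.
The key requirement is that a single decision problem is used across regression functions, as the logarithmic and Hyv\"arinen scores are.
With normal errors, if the value of that problem is finite and depends only on the Fisher information $\FI(\theta)$, then up to a constant it equals
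\[
\int \E F\big(\theta, \FI(\theta)^{1/2} Z\big) \, \mu(d\theta), \qquad Z \sim N(0,I),
\]
for a measure $\mu$ and a function $F$ which is convex in its second argument.
FIG is the case $F(\theta,u) = |u|^2$, with $\mu$ the prior.
We do not assume that the scoring rule is local or smooth, or that the criterion is an integral over $\theta$.

The proof uses regression functions which oscillate rapidly with a tiny amplitude.
These can carry any Fisher information while barely moving the posterior.
The likelihood is then almost linear in the data, so the convexity of expected utility in the posterior becomes a strong constraint on the criterion.

Section \ref{sec:background} sets out notation.
Section \ref{sec:nonlinear} states the classification and its consequences, and Section \ref{sec:linear} treats linear models.
Section \ref{sec:illustration} gives a small example and Section \ref{sec:discussion} discusses limitations.
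All proofs are in the appendices.

\subsection{Contributions}

The main contribution is the classification for normal regression (Result \ref{res:main}).
Smooth members of the resulting family come from ordinary strictly proper scoring rules (Result \ref{res:score}).
For binary regression the family shrinks to weighted versions of FIG (Result \ref{res:binary}).

The classification shows that the defects of FIG are shared by the whole family.
With at least two parameters, no member ranks designs by $D$-, $A$- or $E$-optimality, and no nonconstant member is invariant to linear reparameterisation (Result \ref{res:critic}).
With at least three, every nonconstant member whose ranking is unaffected by the noise level sometimes prefers, at all sample sizes, a design that informs at most two parameter combinations.
The number two is sharp (Result \ref{res:rank}).

Finally we show that nonlinearity is the source of these restrictions.
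In the normal linear model with a normal prior, every smooth function of the posterior covariance with positive definite gradient is a Bayes risk.
In contrast, $E$-optimality arises from no regular decision problem (Result \ref{res:linear}).
\citet{CV95} had remarked that its decision theoretic status was unclear.

\subsection{Related work}

That information in an experiment should be measured by a convex function of the posterior goes back to \citet{Blackwell53} and \citet{DeGroot62}.
\citet{Ginebra07} discusses this principle in the context of design.
We ask which of those measures can be computed from the Fisher information.
Other characterisations start from different requirements, such as locality of the score \citep{Bernardo79}, invariance of a metric under sufficient statistics \citep{Chentsov82}, or additivity over independent experiments \citep{PST23}.
Most of our criteria are not additive.

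The scoring rules in Result \ref{res:score} are local proper scoring rules of the kind constructed by \citet{PDL12} and \citet{EG12}, and we claim no novelty for their form.
Moments of the score other than the second have also been used as generalised Fisher informations \citep{Vajda73}.
What is new here, to our knowledge, is that no other decision problem produces any further criteria.

A separate line of work relates Fisher information to expected utility approximately, through asymptotics \citep{CV95, Tarek26} or inequalities \citep{Aras19, DVZ26}.
Our results concern exact agreement and do not conflict with these.

The proofs borrow the spirals and the embedding theorem of \citet{Nash54, Nash56}, an identity for normal densities \citep{Plackett54}, and the localisation method from the calculus of variations \citep{AFP00}.

\section{Background} \label{sec:background}

\subsection{Bayesian framework}

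Except in Section \ref{sec:linear}, the parameter space is a compact box $\Theta \subset \R^p$.
The prior density $\pi$ is smooth, and positive in the interior.
Write $C^\infty$ for the smooth functions on $\Theta$, with the topology of uniform convergence of each derivative, and $C^\infty_+$ for the strictly positive ones.
Throughout, $Z$ is a standard normal vector of the appropriate dimension, and $M \preceq M'$ means that $M' - M$ is positive semidefinite.

A \emph{normal regression model} is a smooth map $x : \Theta \to \R^n$, for some $n$, with data $y \sim N(x(\theta), I)$.
We absorb the design and the known noise covariance into $x$, so that comparing designs means comparing maps.
The density of $y$ relative to $N(0,I)$ is
\[
L_{x,y}(\theta) = \exp\big( y^T x(\theta) - |x(\theta)|^2/2 \big).
\]
Running $x$ and $x'$ independently gives the model $(x,x')$.

A \emph{binary regression model} has finitely many independent Bernoulli responses, whose success probabilities are smooth functions from $\Theta$ to $(0,1)$.

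\subsection{Fisher information}

Let $Dx$ be the Jacobian of $x$.
In a normal regression model the score is $Dx(\theta)^T (y - x(\theta))$.
Given $\theta$ it is exactly normal, with covariance the Fisher information
\[
\FI_x(\theta) = Dx(\theta)^T Dx(\theta).
\]
The same formula gives the Fisher information of a binary model, if its success probabilities are written as $(1 + \sin x_i(\theta))/2$.
A \emph{linear} model $x(\theta) = A\theta$ has constant information $M = A^T A$.
We call $x$ \emph{identifiable} if it is injective and $\FI_x$ is everywhere positive definite.

\subsection{Design criteria} \label{sec:criteria}

A criterion $\cJ$ assigns a number to each model, and larger is better.
Two criteria \emph{rank} a class of models in the same way if they induce the same ordering of it, including ties.
FIG is $\E_\pi \trace \FI_x(\theta)$.
The pseudo-Bayesian versions of $D$-optimality include
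\[
\E_\pi \log \det \FI_x, \qquad
\E_\pi \det \FI_x, \qquad
-\E_\pi \det \FI_x^{-1}, \qquad
\det \E_\pi \FI_x.
\]
See \citet{ADT07} for a discussion.
The last is the adversarial criterion of \citet{PHG23}, also studied by \citet{YMM16}.
A fixed matrix $R \succeq 0$, representing prior precision, is often added to $\FI_x$.
All of these criteria rank linear models by $\det(R + M)$.

\section{Theory: nonlinear models} \label{sec:nonlinear}

\subsection{Decision theoretic framework}

After seeing the data, the experimenter takes an action $a$ and receives a reward $\mathcal{R}(a,\theta)$, integrable under the prior.
For a scoring rule the action is a reported density.
If the likelihood is $L$, then the posterior expected reward multiplied by the evidence is
\begin{equation} \label{eq:ordinary}
\ell_a(L) = \int \mathcal{R}(a,\theta) L(\theta) \pi(\theta) \, d\theta.
\end{equation}
We define a \emph{decision problem} to be any nonempty family of continuous linear functionals $\ell_a$ on $C^\infty$, and call it \emph{ordinary} if they have the form \eqref{eq:ordinary}.
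The wider definition lets a reward be a generalised function of $\theta$.
It strengthens our impossibility results, and makes the classification an exact equivalence.

Put $G(L) = \sup_a \ell_a(L)$.
The expected reward from running the model $x$ and then acting optimally is its \emph{value}
\begin{equation} \label{eq:value}
V(x) = \E G(L_{x,Z}).
\end{equation}
The value of a binary model is likewise the sum of $G$ over the likelihoods of its outcomes.
We use two assumptions.
\begin{enumerate}
\item[A1] $V(x) < \infty$ for every normal regression model $x$.
\item[A2] $V(x) = V(x')$ for any two normal regression models such that $\FI_x(\theta) = \FI_{x'}(\theta)$ for all $\theta$.
\end{enumerate}
The two models in A2 may have different numbers of observations.
Note that A2 holds whenever $V$ ranks models in the same way as some function of the Fisher information, even if the numerical values differ.

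\subsection{Results}

Call $(F,\mu)$ a \emph{convex pair} if $\mu$ is a finite Borel measure on $\Theta$, and $F : \Theta \times \R^p \to [0,\infty)$ is a Borel function such that each $F(\theta,\cdot)$ is convex, even and zero at the origin.

\begin{result} \label{res:main}
Let $\cJ$ be a real valued criterion on normal regression models.
The following are equivalent.
\begin{enumerate}
\item $\cJ$ is the value of a decision problem satisfying A1 and A2.
\item There are a constant $c$ and a convex pair $(F,\mu)$ such that, for all $x$,
\begin{equation} \label{eq:rep}
\cJ(x) = c + \int_\Theta \E F\big(\theta, \FI_x(\theta)^{1/2} Z\big) \, \mu(d\theta).
\end{equation}
\end{enumerate}
For each $u$ the measure $F(\theta,u)\mu(d\theta)$ is uniquely determined by $\cJ$.
\end{result}

Generalised rewards are not needed for smooth pairs.

\begin{result} \label{res:score}
Let $(F,\pi)$ be a convex pair.
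Suppose that $F$ is twice continuously differentiable, that it is strictly convex in $u$ for interior $\theta$, and that $\pi(\theta) \nabla_u F(\theta,u) = 0$ for $\theta$ on the boundary.
For a reported density $q$ with $q/\pi \in C^\infty_+$, let $u_q = \nabla \log (q/\pi)$ and $b_q(\theta) = \nabla_u F(\theta, u_q(\theta))$.
Then
\[
\mathcal{R}(q,\theta) = F(\theta, u_q) - b_q^T \nabla \log q - \dv b_q
\]
is a strictly proper reward on these densities.
Its value is \eqref{eq:rep} with $c = 0$ and $\mu = \pi$.
\end{result}

For $F = |u|^2$ this reward is the improvement in Hyv\"arinen score from $\pi$ to $q$.
Other choices of $F$ work because the score is exactly normal.
They are lost when the responses are binary.

\begin{result} \label{res:binary}
Suppose that the value of a decision problem is finite on all binary regression models, and depends on them only through their Fisher information $\FI$.
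Then it equals
\[
c + \int_\Theta \trace [ W(\theta) \FI(\theta) ] \, \mu(d\theta)
\]
for a finite measure $\mu$ and a $\mu$-integrable field $W$ of positive semidefinite matrices.
Every such criterion is the value of a decision problem.
\end{result}

\subsection{Properties of the criteria}

\paragraph{Computation}

When $\mu = \pi$, an unbiased estimate of \eqref{eq:rep} needs one prior draw, one normal draw and the product $Dx(\theta)^T Z$.
So the whole family has the computational structure that makes FIG attractive.

\paragraph{The need for a critic}

On linear models, \eqref{eq:rep} is a convex function of the design matrix $A$.
The classical criteria reward balance between parameter directions too strongly to allow this, whatever increasing transformation is applied to them.

\begin{result} \label{res:critic}
Let $p \geq 2$.
\begin{enumerate}
\item Let $\cJ$ depend on a model only through its Fisher information.
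Suppose that it ranks identifiable linear models by $\det(R+M)$, by $-\trace (R+M)^{-1}$ or by $\lambda_{\min}(R+M)$, for a fixed $R \succeq 0$.
Then no decision problem satisfying A1 ranks the identifiable normal regression models as $\cJ$ does.
\item Assume A1 and A2.
If the ranking of linear models is preserved by $M \mapsto B^T M B$ for every invertible $B$, then $V$ is constant.
\end{enumerate}
\end{result}

The first part covers every version of $D$-optimality in Section \ref{sec:criteria}.
Hence the game of \citet{PHG23} reaches a criterion which is out of reach of any single decision problem.

\paragraph{Uninformative designs}

The logarithmic score may ignore a weak instrument in a small experiment.
In a large enough experiment it will use it, if that is the only way to identify the parameters.
FIG can ignore it for ever.
This also happens for the other nonconstant criteria in \eqref{eq:rep} that share the following property of FIG.
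\begin{enumerate}
\item[A3] The ranking of linear models is preserved by $M \mapsto nM$ for all $n > 0$.
\end{enumerate}

\begin{result} \label{res:rank}
\leavevmode
\begin{enumerate}
\item Let $p \geq 3$, assume A1--A3, and suppose that $V$ is not constant.
Then there are $M_1 \succeq 0$ of rank at most two and $M_2 \succ 0$ with the following property.
For every $n > 0$, among linear models with information $n[(1-s) M_1 + s M_2]$, $0 \leq s \leq 1$, the unique optimum is $s = 0$.
\item The pair $F(\theta,u) = |u|$, $\mu = \pi$ satisfies A1--A3.
If a convex set of information matrices contains one of rank at least two, then every maximiser of this criterion over the set has rank at least two.
\end{enumerate}
\end{result}

So with two parameters a change of decision problem cures singular optimal designs in linear models.
With three or more it cannot, under A1--A3.

\section{Theory: linear models} \label{sec:linear}

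We now require the decision problem to serve only linear models.
Take $\Theta = \R^p$ and a prior $N(0,\Sigma_\pi)$ with $\Sigma_\pi \succ 0$.
A design with information $M$ gives a posterior $N(m,\Sigma)$, where $\Sigma = (\Sigma_\pi^{-1} + M)^{-1}$ and $m \sim N(0, \Sigma_\pi - \Sigma)$.
It is customary here to speak of losses, and to minimise a function of $\Sigma$.

Call an ordinary decision problem \emph{regular} if each loss is integrable under each posterior, each posterior has a best action, and the least expected loss is a Borel function of $(m,\Sigma)$ which is integrable in $m$ under each design.
Its mean is the \emph{Bayes risk} of the design.
Best actions always exist for a proper scoring rule.

\begin{result} \label{res:linear}
\leavevmode
\begin{enumerate}
\item Let $r$ be a twice continuously differentiable function on positive definite matrices, whose gradient is everywhere positive definite.
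Then there is a regular decision problem in which every design has Bayes risk $r(\Sigma)$.
\item If $p \geq 2$, the Bayes risk of a regular decision problem cannot rank all designs by $\lambda_{\max}(\Sigma)$.
\end{enumerate}
\end{result}

The first part includes Kiefer's criteria $\trace \Sigma^q$ for all $0 < q < \infty$.
The second excludes their limit as $q \to \infty$, which is Bayesian $E$-optimality.

\section{Two measurement illustration} \label{sec:illustration}

Here is a normal analogue of the Poisson example in \citet{PHG23}.
A fraction $\tau$ of the available time is spent measuring $\theta_1$ and the rest on $\theta_2$, so that $M = \diag(\tau \omega_1, (1-\tau) \omega_2)$ with $\omega_1 > \omega_2 > 0$.
FIG chooses $\tau = 1$ and learns nothing directly about $\theta_2$.
The adversarial criterion chooses $\tau = 1/2$.

Now let an action be a smooth vector field $b$, supported in the interior of $\Theta$, with $|b_1|, |b_2| \leq 1$, and let the reward be $-\dv(\pi b)/\pi$.
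Integration by parts gives $G(L) = \int (|\partial_1 L| + |\partial_2 L|) \pi \, d\theta$, which corresponds to $F = |u_1| + |u_2|$.
The value is proportional to $\sqrt{\tau \omega_1} + \sqrt{(1-\tau) \omega_2}$, and is maximised at $\tau = \omega_1/(\omega_1 + \omega_2)$.
Both parameters are now measured, without a critic.
The allocation still depends on their units, in line with Result \ref{res:critic}.

\section{Discussion} \label{sec:discussion}

Whether a Fisher information criterion is exactly Bayesian depends on how many models the decision problem has to serve.
For normal linear models nearly all the familiar criteria are.
For all normal regression models, only expected convex functions of the score are.
For all binary regression models, only weighted traces are.
In the last two settings an experimenter with several parameters who wants invariance must give something up.
The options include looking beyond the Fisher information, accepting an approximation, and admitting a critic.

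\subsection{Limitations and future research}

\paragraph{A single model}

Our impossibility results concern decision problems used across all smooth regression functions, including rapidly oscillating ones.
They do not exclude a reward tailored to one model and its design space, and Result \ref{res:linear} shows that such rewards can exist.
We do not know the corresponding classification for logistic regression with a linear predictor.

\paragraph{Other inexpensive criteria}

A2 is one way to avoid posterior calculations.
Criteria that use higher derivatives of the likelihood, or its values at several parameter points, lie outside the classification.

\paragraph{Parameter space and rewards}

We have not treated unbounded parameter spaces in the nonlinear case.
Nor have we determined exactly which nonsmooth pairs $(F,\mu)$ come from ordinary decision problems.

\appendix

\section{Technical tools} \label{app:tools}

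We use three published theorems.
\begin{enumerate}
\item[T1] Every smooth Riemannian metric on a compact manifold is induced by a smooth map into some $\R^n$ \citep{Nash56}.
A smooth positive definite matrix field on $\Theta$ extends to a metric on a torus containing $\Theta$.
So it equals $\FI_x$ for some normal regression model $x$.
\item[T2] Let $\nu$ be an increasing function on the open sets of a compact metric space, with $\nu(\emptyset) = 0$.
Suppose that it is subadditive, superadditive on disjoint sets, and satisfies $\nu(U) = \sup\{\nu(U') : \overline{U'} \subset U\}$.
Then it extends to a Borel measure.
This is the De Giorgi--Letta theorem \citep[Theorem 1.53]{AFP00}.
\item[T3] A finite convex function on a Euclidean space has a second order Taylor expansion at almost every point.
This is Alexandrov's theorem \citep[Section 6.4]{EvG92}.
\end{enumerate}

For $F : \R^d \to [0,\infty)$ and $M \succeq 0$ write $\hat F(M) = \E F(M^{1/2} Z)$.
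Let $\cF_d$ be the set of even convex $F$ with $F(0) = 0$ and $\hat F$ everywhere finite.
For $F \in \cF_d$ the map $A \mapsto \hat F(A^T A) = \E F(A^T Z)$ is convex, so $\hat F$ is continuous.
Convexity also shows that $\hat F$ is increasing for $\preceq$, and that
\begin{equation} \label{eq:basic}
\hat F(t^2 M) \leq t \hat F(M) \quad (0 \leq t \leq 1),
\qquad
F(u) \leq \hat F(2uu^T).
\end{equation}
The last inequality uses $\sqrt{2} \E|Z| > 1$ for scalar $Z$.

\begin{lemma} \label{lem:cone}
Let $F, F_1, F_2, \ldots \in \cF_d$.
\begin{enumerate}
\item[(a)] $F(u) \leq 2^{d/2} e^{|u|^2/(2\sigma^2)} \hat F(2\sigma^2 I)$ for every $\sigma > 0$.
\item[(b)] $\hat F$ determines $F$.
\item[(c)] If $\hat F_k(M)$ has a finite limit for every rational $M \succeq 0$, then $F_k$ converges locally uniformly to some $F_\infty \in \cF_d$, and $\hat F_k \to \hat F_\infty$ everywhere.
\item[(d)] $\hat F$ is smooth on positive definite matrices.
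For $i \neq j$, treating $M_{ij} = M_{ji}$ as one variable,
\[
4 \, \frac{\partial^2 \hat F}{\partial M_{ii} \, \partial M_{jj}} = \frac{\partial^2 \hat F}{\partial M_{ij}^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $F(u) \leq \E F(u + \sigma Z)$, and the density of $N(u,\sigma^2 I)$ relative to $N(0,2\sigma^2 I)$ is at most $2^{d/2} e^{|u|^2/(2\sigma^2)}$.
For (b), the numbers $\hat F(\sigma^2 uu^T)$, $\sigma > 0$, give the Laplace transform of $t \mapsto t^{-1/2} F(t^{1/2} u)$.
For (c), part (a) bounds the convex functions $F_k$ uniformly, so every subsequence has a further subsequence converging locally uniformly.
By (a) and dominated convergence the transforms converge along it.
All the limits have the same transform on a dense set, and so coincide by (b).
For (d), the $N(0,M)$ density $\gamma$ satisfies $\partial \gamma/\partial M_{ii} = \frac12 \partial_i^2 \gamma$ and $\partial \gamma/\partial M_{ij} = \partial_i \partial_j \gamma$, and (a) allows differentiation under the integral.
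\end{proof}

\section{Proofs}

Write $\|w\| = \sup |w| + \sup |\nabla w|$ for $w \in C^\infty$.
The letter $C$ denotes finite constants which may change between lines.
Open subsets of $\Theta$ are understood in the relative topology.

\subsection{Proof of Result \ref{res:main}} \label{app:main}

\subsubsection*{Part 1: Sufficiency}

Suppose that \eqref{eq:rep} holds, and define on $C^\infty_+$
\begin{equation} \label{eq:G}
G(L) = c \int L \pi \, d\theta + \int L \, F(\theta, \nabla L / L) \, \mu(d\theta).
\end{equation}
Since $\cJ$ is finite, \eqref{eq:basic} shows that each $F(\cdot,u)$ is $\mu$-integrable.
On a cube, $F(\theta,\cdot)$ is bounded by the sum of its values at the vertices.
So $G$ is finite and continuous, by dominated convergence.
It is positively homogeneous, and convex because $(t,v) \mapsto t F(\theta, v/t)$ is convex for $t > 0$.
By the Hahn--Banach theorem it is a supremum of continuous linear functionals.
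Weighting by $L_{x,Z}(\theta)$ shifts the mean of $Z$ to $x(\theta)$, so
\[
\E\big[ L_{x,Z}(\theta) F\big(\theta, Dx^T (Z - x(\theta))\big) \big] = \E F(\theta, Dx^T Z).
\]
Hence $V = \cJ$, and A1 and A2 hold.

\medskip
The remaining parts prove necessity, so assume A1 and A2.
Subtracting one fixed $\ell_{a_0}$ from every $\ell_a$ changes $V$ by a constant.
We may therefore assume $G \geq 0$.
As a supremum of continuous linear functionals, $G$ is convex, positively homogeneous and lower semicontinuous, and it satisfies Jensen's inequality for Gaussian averages of likelihoods.

\subsubsection*{Part 2: Growth and continuity of $G$}

Since $\E L_{x',Z} = 1$, Jensen's inequality gives $V(x,x') \geq V(x)$.
If $\FI_{x''} - \FI_x$ is everywhere positive definite, then by T1 it equals some $\FI_{x'}$.
So by A2,
\begin{equation} \label{eq:mono}
\FI_x \prec \FI_{x''} \text{ on } \Theta \quad \Longrightarrow \quad V(x) \leq V(x,x') = V(x'').
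\end{equation}
Taking $x''$ linear shows that
\begin{equation} \label{eq:bounded}
\sup \{ V(x) : \FI_x \preceq \kappa I \} < \infty \quad \text{for every } \kappa.
\end{equation}

\begin{lemma} \label{lem:growth}
Suppose that $G \geq 0$ and \eqref{eq:bounded} holds.
Then for each $\varepsilon > 0$ there is $C_\varepsilon$ such that $G(e^w) \leq C_\varepsilon \exp(\varepsilon \|w\|^2)$ for all $w \in C^\infty$.
Moreover $G$ is Lipschitz for $\|\cdot\|$ on each set $\mathcal{L}_r = \{ L \in C^\infty_+ : \|\log L\| \leq r \}$.
\end{lemma}

\begin{proof}
We have $G(1) = V(0) < \infty$, so let $w \neq 0$.
Put $K = \varepsilon^{1/2} \|w\|$ and
\[
x = \Big( w/K, \ \big(1 + \varepsilon^{-1} - w^2/K^2\big)^{1/2} \Big), \qquad y = (K,0).
\]
Then $|x|^2 = 1 + \varepsilon^{-1}$ and $\FI_x \preceq \varepsilon^{-1}(1 + \varepsilon^{-1}) I$.
Also $e^w = e^{(1 + 1/\varepsilon)/2} L_{x,y}$.
Running the experiment a second time gives the identity
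\[
L_{x,y} = \E L_{\sqrt{2} x, \, (y+Z)/\sqrt{2}}.
\]
The density of $(y+Z)/\sqrt{2}$ relative to $N(0,I_2)$ is at most $2 e^{|y|^2/2}$.
As $G \geq 0$, Jensen's inequality yields $G(L_{x,y}) \leq 2 e^{K^2/2} V(\sqrt{2} x)$.
The growth bound now follows from \eqref{eq:bounded}.

Let $\rho = e^{-r}/2$.
All smooth functions within distance $\rho$ of $\mathcal{L}_r$ lie in some $\mathcal{L}_{r'}$, on which $0 \leq G \leq C$.
For $L, L' \in \mathcal{L}_r$, extend the segment from $L$ to $L'$ by a further length $\rho$.
Convexity along it gives $G(L') - G(L) \leq C \|L' - L\|/\rho$.
\end{proof}

\subsubsection*{Part 3: Faint experiments}

Consider models $x_{k,s} : \Theta \to \R^d$, with $d$ fixed and $k = 1,2,\ldots$, which may depend smoothly on a random phase $s$.
Call them \emph{faint} if $\sup_{s,\theta} |x_{k,s}| \to 0$ and $\sup_{k,s,\theta} |Dx_{k,s}| < \infty$.

\begin{lemma} \label{lem:faint}
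Let $x$ be a fixed model and let $x_{k,s}$ be faint.
Along a subsequence, the functions
\[
H_k(y) = \E_{s,Z} G\big( L_{x,Z} \exp(y^T x_{k,s}) \big) - V(x)
\]
converge locally uniformly.
The even part $H$ of the limit belongs to $\cF_d$.
Along the same subsequence, for every matrix $B$ with $d$ columns,
\[
\E_s V(x, B x_{k,s}) - V(x) \to \hat H(B^T B).
\]
\end{lemma}

\begin{proof}
Every argument of $G$ used below has a logarithm of norm at most $C(1 + |Z| + |y| + |y'|)$.
So Lemma \ref{lem:growth} supplies integrable dominating functions, and makes $G$ Lipschitz when $Z$, $y$ and $y'$ are bounded.
In particular the $H_k$ are locally equicontinuous, and $|H_k(y)| \leq C_\varepsilon e^{\varepsilon |y|^2}$ for every $\varepsilon > 0$.
This gives a convergent subsequence.

Faintness implies $\|\exp(y^T x_{k,s}) - 1 - y^T x_{k,s}\| \to 0$, uniformly in $s$.
Hence
\[
\Big\| \tfrac12 e^{y^T x_{k,s}} + \tfrac12 e^{y'^T x_{k,s}} - e^{(y+y')^T x_{k,s}/2} \Big\| \to 0.
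\]
Since $G$ is convex, the limit of $H_k$ is midpoint convex, and therefore convex.
It vanishes at zero, so $H \in \cF_d$.

Finally, $L_{B x_{k,s}, y}$ is $\exp((B^T y)^T x_{k,s})$ multiplied by $\exp(-|B x_{k,s}|^2/2)$, and the second factor tends to $1$ in norm.
Integrate over a standard normal $y$ and use dominated convergence.
The odd part of the limit integrates to zero.
\end{proof}

Our first faint models are Nash's spirals.
For $\chi \in C^\infty$ and $u \in \R^p$, the model
\begin{equation} \label{eq:spiral}
\theta \mapsto k^{-1} \chi(\theta) \big( \cos(k u^T \theta), \ \sin(k u^T \theta) \big)
\end{equation}
has Fisher information $\chi^2 uu^T + k^{-2} \nabla\chi \nabla\chi^T$.

\subsubsection*{Part 4: Continuity and additivity of the criterion}

Combine the spirals with $\chi = 1$ and $u$ running through the coordinate vectors.
Their total information is exactly $I$.
By A2, Lemma \ref{lem:faint} and \eqref{eq:basic}, for $0 \leq t \leq 1$,
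\[
V(x, t\theta) - V(x) = \hat H(t^2 I) \leq t \hat H(I) = t \, [ V(x,\theta) - V(x) ].
\]
Together with \eqref{eq:mono} and \eqref{eq:bounded}, this gives
\[
|V(x) - V(x')| \leq C_\kappa \sup_\theta |\FI_x(\theta) - \FI_{x'}(\theta)|^{1/2}
\quad \text{when } \FI_x, \FI_{x'} \preceq \kappa I.
\]
Let $\cC$ be the set of continuous positive semidefinite matrix fields on $\Theta$.
By T1 the fields $\FI_x$ are uniformly dense in $\cC$.
So there is a unique continuous $\Psi : \cC \to \R$ with $\Psi(\FI_x) = V(x) - V(0)$.
It is uniformly continuous on bounded sets, increasing by \eqref{eq:mono}, and zero at zero.

We claim that
\begin{equation} \label{eq:add}
\Psi(g_0 + g_1 + g_2) + \Psi(g_0) = \Psi(g_0 + g_1) + \Psi(g_0 + g_2)
\end{equation}
whenever $g_0, g_1, g_2 \in \cC$ and, at each $\theta$, one of $g_1(\theta), g_2(\theta)$ is zero.
By continuity we may assume that $g_0 = \FI_x$ and that $g_1, g_2$ have disjoint supports.
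Using a fine smooth partition of unity $\sum \chi_l^2 = 1$, we may further assume that $g_1$ and $g_2$ are finite sums of terms $\chi^2 uu^T$, with the functions $\chi$ for $g_1$ and for $g_2$ supported in disjoint closed sets.

Let $x_k^1$ and $x_k^2$ collect the corresponding spirals \eqref{eq:spiral}, and apply Lemma \ref{lem:faint} to $x_k = (x_k^1, x_k^2)$.
The information of $B x_k$ is $Dx_k^T \Gamma Dx_k$, where $\Gamma = B^T B$.
Because the supports are disjoint, it does not involve the off-diagonal blocks of $\Gamma$.
By A2, neither does $\hat H(\Gamma)$.
Lemma \ref{lem:cone}(d) then shows that
\[
h(\alpha,\beta) = \hat H(\diag(\alpha I, \beta I)) = \Psi(g_0 + \alpha g_1 + \beta g_2) - \Psi(g_0)
\]
satisfies $\partial_\alpha \partial_\beta h = 0$ for $\alpha, \beta > 0$.
By continuity $h(1,1) + h(0,0) = h(1,0) + h(0,1)$, which is \eqref{eq:add}.

\subsubsection*{Part 5: Localisation}

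For $g \in \cC$ and open $U$, define
\[
\nu_g(U) = \sup \{ \Psi(\chi g) : \chi \text{ continuous}, \ 0 \leq \chi \leq 1, \ \supp \chi \subset U \}.
\]
Apply \eqref{eq:add} with $g_0 = \min(\chi,\chi') g$, $g_1 = (\chi - \chi')_+ g$ and $g_2 = (\chi' - \chi)_+ g$.
This gives
\[
\Psi(\max(\chi,\chi') g) + \Psi(\min(\chi,\chi') g) = \Psi(\chi g) + \Psi(\chi' g).
\]
So $\nu_g$ is superadditive on disjoint open sets.
It is also subadditive, because a cutoff supported in $U \cup U'$ is the maximum of one supported in $U$ and one supported in $U'$.
The other conditions of T2 are immediate.
Thus $\nu_g$ extends to a Borel measure, with total mass $\Psi(g)$.
If $g \preceq g'$ on an open set, then $\nu_g \leq \nu_{g'}$ on its open subsets, and by outer regularity on its Borel subsets.

Write $\nu_M$ when the field is the constant $M$.
Given $\eta > 0$, partition $\Theta$ into small boxes $Q_j$ and pick $\theta_j \in Q_j$.
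If the boxes are small enough, $g \preceq g(\theta_j) + \eta I \preceq g + 2\eta I$ on a neighbourhood of $Q_j$.
Therefore
\begin{equation} \label{eq:riemann}
\Psi(g) \leq \sum_j \nu_{g(\theta_j) + \eta I}(Q_j) \leq \Psi(g + 2\eta I).
\end{equation}

Now let $g_s$ and $g'_s$ be fields which are jointly continuous in $(s,\theta)$, with $s$ a random point of a compact set.
One partition serves for all $s$.
Taking expectations in \eqref{eq:riemann} and letting $\eta \to 0$ shows that
\begin{equation} \label{eq:law}
\begin{gathered}
\E \Psi(g_s) = \E \Psi(g'_s) \\
\text{if } g_s(\theta) \text{ and } g'_s(\theta) \text{ have the same law for each } \theta.
\end{gathered}
\end{equation}
The summands are measurable because $M \mapsto \nu_M$ is continuous in total variation.
Indeed, for $M \preceq M'$ the positive measure $\nu_{M'} - \nu_M$ has mass $\Psi(M') - \Psi(M)$.

\subsubsection*{Part 6: Constant matrices}

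Fix $\chi \in C^\infty$ and put $\varphi(M) = \Psi(\chi^2 M)$.
We show that $\varphi = \hat F$ for some $F \in \cF_p$.

Choose smooth functions $\beta_k$ of period one, with $|\beta_k|, |\beta_k'| \leq 1$, such that $\beta_k' \to 1$ on $(0,\frac12)$ and $\beta_k' \to -1$ on $(\frac12,1)$.
Given $u_1, \ldots, u_d \in \R^p$, take $s$ uniform on $[0,1]^d$ and let $x_{k,s}$ have components
\begin{equation} \label{eq:waves}
k^{-1} \chi(\theta) \, \beta_k(k u_j^T \theta + s_j), \qquad j = 1, \ldots, d.
\end{equation}
These models are faint.
With $\Gamma = B^T B$, the information of $B x_{k,s}$ is uniformly within $O(1/k)$ of
\[
\chi(\theta)^2 \sum_{i,j} \Gamma_{ij} \, \beta_k'(k u_i^T \theta + s_i) \, \beta_k'(k u_j^T \theta + s_j) \, u_i u_j^T.
\]
At each $\theta$, deleting the shifts $k u_j^T \theta$ leaves the law of this matrix unchanged.
Let $\epsilon_1, \ldots, \epsilon_d$ be independent uniform signs.
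By \eqref{eq:law} and Lemma \ref{lem:faint} with $x = 0$, there is $H \in \cF_d$ such that
\begin{equation} \label{eq:signs}
\hat H(\Gamma) = \E \varphi\Big( \sum_{i,j} \Gamma_{ij} \epsilon_i \epsilon_j u_i u_j^T \Big)
\quad \text{for all } \Gamma \succeq 0.
\end{equation}

First take $d = 1$.
For each $u$ we obtain $H_u \in \cF_1$ with $\hat H_u(\sigma^2) = \varphi(\sigma^2 uu^T)$.
Define $F(u) = H_u(1)$.
By Lemma \ref{lem:cone}(b), $F(tu) = H_u(t)$ for all $t$.
So $F$ is even, and $0 \leq F(u) \leq \varphi(2uu^T)$ by \eqref{eq:basic}.

Next take any $d$ and $y \in \R^d$.
Both $t \mapsto H(ty)$ and $t \mapsto \E F(t \sum_j y_j \epsilon_j u_j)$ belong to $\cF_1$.
They have the same transform, by \eqref{eq:signs} with $\Gamma = \sigma^2 yy^T$.
Hence
\begin{equation} \label{eq:HF}
H(y) = \E F\Big( \sum_j y_j \epsilon_j u_j \Big).
\end{equation}
For $d = 2$ and $(u_1,u_2) = (u,v)$ this says that $H(1,t) = \frac12 [F(u + tv) + F(u - tv)]$.
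This function of $t$ is convex and even, so $H(1,1) \geq H(1,0) = F(u)$.
Thus $F$ is midpoint convex.
Being locally bounded, it is convex.

Finally write any $M \succeq 0$ as $\sum_j u_j u_j^T$.
By \eqref{eq:signs} and \eqref{eq:HF},
\[
\varphi(M) = \hat H(I) = \E F\Big( \sum_j Z_j \epsilon_j u_j \Big) = \hat F(M).
\]

\subsubsection*{Part 7: Conclusion}

For open $U$, choose smooth cutoffs $0 \leq \chi_k \leq 1$ supported in $U$ which are eventually equal to one on each compact subset of $U$.
Then $\Psi(\chi_k^2 M) \to \nu_M(U)$ for every $M$.
By Part 6 and Lemma \ref{lem:cone}(c), $M \mapsto \nu_M(U)$ is the transform of an element of $\cF_p$.

Let $\mu = \sum_{k \geq 1} 2^{-k} \nu_{kI}/(1 + \Psi(kI))$.
Every $\nu_M$ is absolutely continuous with respect to $\mu$.
Any Borel set $Q$ has open supersets $U_k$ with $\mu(U_k \setminus Q) \to 0$.
Another use of Lemma \ref{lem:cone}(c) gives $F_Q \in \cF_p$ with $\hat F_Q(M) = \nu_M(Q)$.

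Let $Q_k(\theta)$ be the cell containing $\theta$ in the $k$th dyadic partition of $\Theta$.
For $\mu$-almost every $\theta$ these cells have positive measure, and we put $F_k(\theta,\cdot) = F_{Q_k(\theta)}/\mu(Q_k(\theta))$.
For each $M$, martingale convergence gives $\hat F_k(\theta,M) \to (d\nu_M/d\mu)(\theta)$ almost everywhere.
Outside one null set this holds for all rational $M$.
There Lemma \ref{lem:cone}(c) gives a limit $F(\theta,\cdot) \in \cF_p$, and on the null set we put $F = 0$.
Then $(F,\mu)$ is a convex pair, and $\nu_M(d\theta) = \hat F(\theta,M) \mu(d\theta)$ for every $M$.

Substitute this into \eqref{eq:riemann} and let $\eta \to 0$.
Each $\hat F(\theta,\cdot)$ is continuous and increasing, so dominated convergence gives
\[
\Psi(g) = \int \hat F(\theta, g(\theta)) \, \mu(d\theta).
\]
This is \eqref{eq:rep}.

For uniqueness, take any pair $(F',\mu')$ satisfying \eqref{eq:rep}.
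The last display holds for it too, by continuity, so the definition of $\nu_M$ gives $\nu_M(d\theta) = \hat F'(\theta,M) \mu'(d\theta)$.
Thus $\int_Q F'(\theta,\cdot) \mu'(d\theta)$ has the same transform as $F_Q$, and equals it by Lemma \ref{lem:cone}(b).
\qed

\subsection{Proof of Result \ref{res:score}}

Let the true density be $\rho = L\pi$ with $L \in C^\infty_+$.
The field $\rho b_q$ vanishes on the boundary, so $-\int \rho \dv b_q = \int \rho \, b_q^T \nabla \log \rho$.
Therefore
\[
\E_\rho \mathcal{R}(q,\theta)
= \E_\rho \big[ F(\theta,u_q) + b_q^T (u_\rho - u_q) \big]
\leq \E_\rho F(\theta,u_\rho).
\]
By strict convexity, equality holds only if $u_q = u_\rho$, which means $q = \rho$.
So $G$ is given by \eqref{eq:G} with $c = 0$ and $\mu = \pi$, and its value was computed in Part 1 above.
\qed

\subsection{Proof of Result \ref{res:binary}}

Again we may assume $G \geq 0$.
The binary model with success probabilities $(1 + \sin x_i)/2$ has information $\FI_x$ and value
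\[
V_{\mathrm{b}}(x) = \E G\Big( \prod_i (1 + \epsilon_i \sin x_i) \Big),
\]
where the $\epsilon_i$ are independent uniform signs.

\subsubsection*{Part 1: Reduction to normal models}

For any smooth $x : \Theta \to \R^n$, let $x^{(N)}$ consist of $N$ copies of $x/\sqrt{N}$.
For large $N$ this is a binary model with information $\FI_x$, so $V_{\mathrm{b}}(x^{(N)})$ does not depend on $N$.
Since $\log(1 \pm \sin t) = \pm \operatorname{artanh}(\sin t) + \log \cos t$, the logarithm of the product inside $G$ is
\[
\sum_{i=1}^n \Big[ S_i \sqrt{N} \operatorname{artanh}\big(\sin(x_i/\sqrt{N})\big) + N \log \cos(x_i/\sqrt{N}) \Big].
\]
Here each $S_i$ is a sum of $N$ signs divided by $\sqrt{N}$.
As $N \to \infty$ this converges in $C^\infty$ to $\log L_{x,S}$, uniformly for bounded $S$, and its norm is at most $C(1 + |S|)$.
The central limit theorem, lower semicontinuity and Fatou's lemma give $V(x) \leq V_{\mathrm{b}}(x^{(N)})$.

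If $\FI_x \prec \kappa I$, use T1 to find $x'$ with $\FI_x + \FI_{x'} = \kappa I$.
Extra observations cannot reduce the value, so for large $N$
\[
V(x) \leq V_{\mathrm{b}}\big( (x,x')^{(N)} \big) = V_{\mathrm{b}}\big( (\sqrt{\kappa}\,\theta)^{(N)} \big).
\]
Hence \eqref{eq:bounded} holds and Lemma \ref{lem:growth} applies.
It gives continuity of $G$ and, with Hoeffding's inequality for $S$, uniform integrability.
So in fact $V(x) = V_{\mathrm{b}}(x^{(N)})$.
Thus A1 and A2 hold, and $V_{\mathrm{b}}(x) = V(x)$ for every binary model.

\subsubsection*{Part 2: The integrand is quadratic}

Fix $\chi$, and let $F$ and $H$ be as in Part 6 of Appendix \ref{app:main}.
For large $k$ the waves \eqref{eq:waves} define binary models.
Their products $\prod_j (1 + \epsilon_j \sin x_{k,s,j})$ differ from $\exp(\epsilon^T x_{k,s})$ by $o(1)$ in norm.
So, along the subsequence of Lemma \ref{lem:faint}, $\E_s V_{\mathrm{b}}(x_{k,s}) - V(0) \to \E H(\epsilon)$.
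Since $V_{\mathrm{b}} = V$, the limit is also $\hat H(I)$.
For $d = 2$, using \eqref{eq:HF}, this reads
\[
\tfrac12 [ F(u+v) + F(u-v) ] = \hat F(uu^T + vv^T).
\]
The right side is unchanged on replacing $(u,v)$ by $(u+v, u-v)/\sqrt{2}$.
Therefore $F(u+v) + F(u-v) = F(\sqrt{2} u) + F(\sqrt{2} v)$.
Taking $v = 0$ gives $F(\sqrt{2} u) = 2F(u)$.
So the continuous function $F$ obeys the parallelogram law, and is a quadratic form.

The limits taken in Part 7 of Appendix \ref{app:main} preserve quadratic forms.
Hence $F(\theta,u) = u^T W(\theta) u$, which gives the stated criterion.
Conversely, take this $F$ in \eqref{eq:G}.
Summing over the outcomes of a binary model gives $c + \int \trace[W \FI] \, d\mu$, by the definition of Fisher information.
\qed

\subsection{Proof of Result \ref{res:critic}} \label{app:critic}

Under A1 and A2, Result \ref{res:main} shows that a linear model with information $M$ has value
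\begin{equation} \label{eq:linearvalue}
c + \hat F_\Theta(M), \qquad \text{where } F_\Theta = \int F(\theta,\cdot) \, \mu(d\theta) \in \cF_p.
\end{equation}
If $F_\Theta = 0$ then $V$ is constant on all models.

\paragraph{Part 1}

Suppose that $V$ ranks identifiable models as $\cJ$ does.
Let $x_0(\theta) = \theta$ and define $G'(L) = \E G(L \, L_{x_0,Z})$.
This corresponds to a decision problem whose actions are decision rules, with finitely many values, based on data from $x_0$.
(Countably many actions suffice to define $G$, because $C^\infty$ is separable and metrisable, and monotone convergence then applies.)
Its value is $V'(x) = V(x_0,x)$.
Every model $(x_0,x)$ is identifiable, so $V'$ satisfies A1 and A2.
By \eqref{eq:linearvalue}, $V'(A\theta)$ is a convex function of $A$.

Let $P$ be the projection onto the first coordinate.
Take $A_1 = 2tP$ and $A_2 = 2t(I - P)$, whose midpoint is $tI$.
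As $t \to \infty$, all eigenvalues of $R + I + t^2 I$ grow like $t^2$.
Each $R + I + A_i^T A_i$ has eigenvalues $O(t^2)$, and at least one stays bounded.
For large $t$, all three criteria therefore strictly prefer the midpoint to both $A_1$ and $A_2$.
This contradicts convexity.

\paragraph{Part 2}

Any two linearly independent vectors $u,v$ are exchanged by some invertible matrix.
Invariance then forces a tie between $uu^T$ and $vv^T$.
Letting $v \to 0$ gives $\hat F_\Theta(uu^T) = 0$ for all $u$.
By \eqref{eq:basic}, $F_\Theta = 0$.
\qed

\subsection{Proof of Result \ref{res:rank}}

\paragraph{Part 1}

Write $F$ for the nonzero function $F_\Theta$ of \eqref{eq:linearvalue}.
We first find $M_1$ of rank at most two such that $\hat F(M_1) > 0$ and
\begin{equation} \label{eq:finiteslope}
\hat F(M_1 + tI) \leq \hat F(M_1) + Ct \qquad (0 \leq t \leq 1).
\end{equation}
For $p \times 2$ matrices $A$ and $Z \in \R^2$, let
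\[
f(A) = \E \big[ \max(1, |Z|^{-5/2}) \, F(AZ) \big].
\]
This is finite, since $F(u) \leq C|u|$ near zero and $|z|^{-3/2}$ is locally integrable in the plane.
It is also convex.
The set where $\hat F(AA^T) > 0$ is open and nonempty.
By T3 it contains a matrix $A$ such that
\begin{equation} \label{eq:alex}
f(A+B) + f(A-B) - 2f(A) \leq C|B|^2 \qquad \text{for } |B| \leq 2.
\end{equation}
Put $M_1 = AA^T$.

Let $\Delta(u,v) = F(u+v) + F(u-v) - 2F(u)$.
This is nonnegative, and $\Delta(u,tv)$ increases with $|t|$.
Define $S_0 = \{|z| \geq 1\}$ and $S_j = \{2^{-j} \leq |z| < 2^{1-j}\}$ for $j \geq 1$.
On $S_j$ some coordinate has $|z_i| \geq 2^{-j-1}$.
So, with $e_1, e_2$ the coordinate vectors of $\R^2$,
\[
\Delta(Az,v) \leq \sum_{i=1}^2 \Delta(Az, B_i z), \qquad B_i = 2^{j+1} v e_i^T.
\]
On $S_j$ the weight in $f$ is at least $2^{5(j-1)/2}$.
If $2^j |v| \leq 1$, then \eqref{eq:alex} gives
\[
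\E \big[ \Delta(AZ,v) 1_{Z \in S_j} \big] \leq C \, 2^{-5j/2} \, 4^j |v|^2.
\]
These bounds are summable in $j$.
For $|v| \leq 1$ the remaining shells lie in $\{|z| < 2|v|\}$, which has probability $O(|v|^2)$ and on which $\Delta$ is bounded.
Hence $\E \Delta(AZ,v) \leq C|v|^2$ for $|v| \leq 1$.

Now $\hat F(M_1 + tI) - \hat F(M_1) = \frac12 \E \Delta(AZ, \sqrt{t} Z')$, with $Z'$ an independent standard normal vector in $\R^p$.
The event $\sqrt{t} |Z'| > 1$ contributes $O(t)$, by Lemma \ref{lem:cone}(a) and the Cauchy--Schwarz inequality.
This proves \eqref{eq:finiteslope}.

Let $M_2 = \varepsilon I$ with $0 < \varepsilon \leq \frac12$.
By \eqref{eq:basic}, \eqref{eq:finiteslope} and monotonicity,
\[
\hat F\big( (1-s) M_1 + s M_2 \big) \leq
\begin{cases}
\sqrt{1-s} \, [ \hat F(M_1) + 2C \varepsilon s ] & \text{if } 0 < s \leq \frac12, \\
2^{-1/2} \, [ \hat F(M_1) + 2C \varepsilon ] & \text{if } \frac12 \leq s \leq 1.
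\end{cases}
\]
For small $\varepsilon$ both bounds are less than $\hat F(M_1)$.
So $s = 0$ is the unique optimum for $n = 1$, and by A3 for every $n$.

\paragraph{Part 2}

A1 and A2 hold by Result \ref{res:main}.
On linear models the value is $\E (Z^T M Z)^{1/2}$, which is homogeneous in $M$, so A3 holds.
Let $M'$ in the convex set have rank at least two.
It is better than $M = 0$.
For $M = uu^T \neq 0$, concavity and monotone convergence show that the derivative from $M$ towards $M'$ is
\[
\E \frac{Z^T M' Z - (u^T Z)^2}{2 |u^T Z|}.
\]
Conditionally on $u^T Z$, the mean of $Z^T M' Z$ is at least the trace of $M'$ on the orthogonal complement of $u$, which is positive.
As $\E |u^T Z|^{-1} = \infty$, the derivative is $+\infty$.
So $M$ is not optimal.
\qed

\subsection{Proof of Result \ref{res:linear}}

\paragraph{Part 1}

We use mixtures of exponential losses, related to the LINEX loss \citep{Zellner86}.
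Fix $0 \prec \Sigma_0 \preceq \Sigma_\pi$.
Let $T = [2p \nabla r(\Sigma_0)]^{1/2} U$, with $U$ uniform on the unit sphere, and define for symmetric $D$
\[
q_\varepsilon(D) = \varepsilon \E \big[ \exp( T^T D T / (2\varepsilon) ) - 1 \big].
\]
We claim that for some $\varepsilon > 0$, depending on $\Sigma_0$,
\begin{equation} \label{eq:touch}
q_\varepsilon(\Sigma - \Sigma_0) \geq r(\Sigma) - r(\Sigma_0)
\qquad \text{for all } 0 \prec \Sigma \preceq \Sigma_\pi.
\end{equation}

The two sides have the same value and gradient at $\Sigma_0$.
The Hessian of $q_\varepsilon$ at zero is the positive definite form $\E (T^T D T)^2/(4\varepsilon)$.
So \eqref{eq:touch} holds on an open neighbourhood $\mathcal{N}$ of $\Sigma_0$ for some $\varepsilon$.
Since $q_\varepsilon$ increases as $\varepsilon$ decreases, it continues to hold on $\mathcal{N}$ for all smaller $\varepsilon$.

Extend $r$ to singular matrices by the decreasing limit of $r(\Sigma + \eta I)$ as $\eta \downarrow 0$.
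The extension is upper semicontinuous, with values in $[-\infty,\infty)$.
So the sets
\[
K_\varepsilon = \{ 0 \preceq \Sigma \preceq \Sigma_\pi : \ \Sigma \notin \mathcal{N}, \ q_\varepsilon(\Sigma - \Sigma_0) \leq r(\Sigma) - r(\Sigma_0) \}
\]
are compact, and they shrink as $\varepsilon \downarrow 0$.
If $\Sigma - \Sigma_0$ has a positive eigenvalue, then $q_\varepsilon(\Sigma - \Sigma_0) \to \infty$.
Otherwise $q_\varepsilon(\Sigma - \Sigma_0) \to 0$, while $r(\Sigma) < r(\Sigma_0)$ for $\Sigma \neq \Sigma_0$.
The sets therefore have empty intersection, so one of them is empty.
This proves \eqref{eq:touch}.

Let the actions be pairs $(m_0,\Sigma_0)$, with loss
\[
r(\Sigma_0) + \varepsilon \E_T \Big[ \exp\Big( \frac{T^T (\theta - m_0)}{\sqrt{\varepsilon}} - \frac{T^T \Sigma_0 T}{2\varepsilon} \Big) - 1 \Big].
\]
By the symmetry of $T$, its mean under $N(m,\Sigma)$ is
\[
r(\Sigma_0) + \varepsilon \E_T \Big[ \cosh\Big( \frac{T^T (m - m_0)}{\sqrt{\varepsilon}} \Big) \exp\Big( \frac{T^T (\Sigma - \Sigma_0) T}{2\varepsilon} \Big) - 1 \Big].
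\]
This is at least $r(\Sigma)$ by \eqref{eq:touch}, with equality at $(m_0,\Sigma_0) = (m,\Sigma)$.
So the problem is regular and its Bayes risk is $r(\Sigma)$.

\paragraph{Part 2}

Suppose that a regular problem ranks designs by $\lambda_{\max}(\Sigma)$.
Let $v(m,\Sigma)$ be the least expected loss under $N(m,\Sigma)$.
Fix $\Sigma_0 = 2\sigma^2 I \prec \Sigma_\pi$, and let $a_m$ be a best action for $N(m,\Sigma_0)$.
For a unit vector $e$ put $\Sigma_e = \Sigma_0 - \sigma^2 ee^T$.
Since $p \geq 2$, the designs $\Sigma_0$ and $\Sigma_e$ have equal Bayes risks.

The law $N(m,\Sigma_0)$ is the mixture of $N(m + te, \Sigma_e)$ over $t \sim N(0,\sigma^2)$.
Hence $v(m,\Sigma_0) \geq \E_t v(m + te, \Sigma_e)$.
The two sides have the same mean over $m$, so for each $e$ they are equal for almost every $m$.
By Fubini's theorem we can fix one $m$ for which they are equal for almost every $e$.

For such an $e$, equality means that $a_m$ is a best action for $N(m + te, \Sigma_e)$ for almost every $t$.
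Take any $m'$ on the line through $m$ in direction $e$.
Then $N(m',\Sigma_0)$ is a mixture of these same laws, with an absolutely continuous mixing distribution.
So $a_m$ is also a best action for $N(m',\Sigma_0)$.

These lines cover almost all of $\R^p$.
The single action $a_m$ is therefore best for almost every outcome of the design $\Sigma_0$, and that design is no better than collecting no data.
This contradicts $\lambda_{\max}(\Sigma_0) < \lambda_{\max}(\Sigma_\pi)$.
\qed

\end{document}
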